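# Exact Decentralized Certificate and Optimal Control for Linearized Multi-Converter Systems on Monotonically Weakening Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized certificates based on gains, phases and Davis-Wielandt (DW) shells are sufficient conditions for a fixed network and given controllers. This paper considers cascades, in which the network matrix decreases arbitrarily often and arbitrarily fast while its smallest eigenvalue, the generalized short-circuit ratio (gSCR), stays above a given level. The model is linear with identical R/X ratios, and each converter is stable on an infinite bus and measures its terminal voltage. Over all system sizes and all cascades of positive definite network matrices, the worst-case $L_2$ gain of heterogeneous multivariable converters is characterized exactly by one causal positive-real matrix multiplier. The joint design of this multiplier and of all local controllers is convex. No causal controller beats the resulting optimum, even if it is centralized, nonlinear and informed of the current network. For identical converters with identical local linear controllers, the characterization is also exact on ordinary line networks. Finally, the geometric DW shell certificate remains valid under cascades within its spectral interval, whereas stability on every fixed network does not exclude arbitrarily long exponential growth.

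## 1. Introduction

Converter-driven oscillations often start when lines trip and the grid becomes weaker. A system operator therefore needs a local rule for converters that remains valid through a sequence of outages. A vendor needs a way to design for that rule. Both need to know how much is lost by insisting on local rules and local controllers.

Huang et al. (2024) derived decentralized gain and phase conditions in terms of the gSCR. Huang et al. (2025) added a condition on the $x$-$z$ projection of the DW shell and left control synthesis open. Later certificates use frequency-dependent multipliers or quadratic constraints (Gorbunov et al., 2026a; Hallinan and Lestas, 2026; Liu et al., 2026); see the survey by Huang et al. (2026). For given controllers, the multiplier search is convex (Gorbunov et al., 2026b). For a given certificate, controllers can be designed locally (Pates and Mallada, 2019; Ge et al., 2026).

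However, these certificates concern time-invariant networks, and to our knowledge none of these design methods is known to be optimal for multivariable converters. This paper solves the analysis and synthesis problems together for weakening networks. We use the linear model of Huang et al. (2025), with open-loop stable converters that measure their terminal voltage. The results are as follows.

1. Over all system sizes and all decreasing positive definite network matrices with gSCR at least $g$, one convex program gives the best achievable $L_2$ gain. Local linear time-invariant (LTI) controllers approach this value, and no causal controller improves on it (Theorem 4.6).
2. For identical converters with identical local LTI controllers, ordinary line trips already produce the worst case (Theorem 4.7).
3. The gain, phase and $x$-$z$ graph certificate, checked up to $\omega=\infty$, guarantees uniform exponential stability under all cascades within its spectral interval (Theorem 4.8). Frequency-wise matrix multipliers give no such guarantee (Proposition 5.1).

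Several ingredients are classical. Scalar positive-real multipliers go back to Brockett and Willems (1965) and underlie the criterion of Pates and Mallada (2019). Their compatibility with one-sided variations of a scalar gain appears in Freedman and Zames (1968). Our change of variables is a matrix version of that of Rantzer and Megretski (1994). Exactness results for other time-varying uncertainties are due to Megretski and Treil (1993) and Poolla and Tikku (1995). The main new step is the converse, which turns an infeasible convex program into finitely many cascades that no controller can handle simultaneously.

## 2. Preliminaries

Write $\operatorname{He}A=A+A^*$ and $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$. The set $\mathcal{RH}_\infty$ consists of the real, rational, proper and stable transfer functions, and $\mathcal R$ is its counterpart with complex coefficients. In the variable

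$$b=\frac{1-s}{1+s},$$

these are rational functions without poles in the closed unit disc, and the frequencies $\omega\in\bar{\mathbb R}$ form the unit circle. Signal norms are $L_2$ norms, and systems start at rest unless stated otherwise.

The **DW shell** of a square matrix $A$ is $DW(A)=\{(x^*Ax,\|Ax\|^2):\|x\|=1\}$. Each of its points $(c,q)$ satisfies $q\ge|c|^2$.

We call $M\in\mathcal{RH}_\infty^{m\times m}$ **strictly positive real** (SPR) if $\operatorname{He}M(j\omega)\succ0$ for all $\omega\in\bar{\mathbb R}$. Let $\mathcal T_n(M)$ be the block lower triangular Toeplitz matrix formed from the first $n$ Taylor coefficients of $M$ in $b$. Three standard facts will be used.

a) If $M$ is SPR, then $M^{-1}\in\mathcal{RH}_\infty^{m\times m}$.

b) If $M$ is SPR, then $\int_0^T x^\top(Mx)\,dt\ge0$ for all $x\in L_2$ and $T\in(0,\infty]$.

c) A real block lower triangular Toeplitz matrix $\mathcal T$ with $n$ block rows equals $\mathcal T_n(M)$ for some SPR $M$ if and only if $\operatorname{He}\mathcal T\succ0$. This is the matrix Carathéodory-Toeplitz theorem; see Delsarte et al. (1979).

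## 3. Modeling of Multi-Converter Systems Under Cascades

Consider $N$ converters with capacity matrix ${\bf S}=\operatorname{diag}(S_i)$, connected by lines with a common positive R/X ratio. As in Huang et al. (2024, 2025), each line admittance is its susceptance times one stable $2\times2$ matrix $F(s)$, which is moved to the converter side. Let $v_i$ be the terminal voltage perturbation, filtered by $F$ and multiplied by $\sqrt{S_i}$. Let $y_i$ be the current drawn by the converter and $d_i$ a disturbance current injected at its bus, both divided by $\sqrt{S_i}$.

A line in service carries its susceptance times the difference of the filtered voltages at its ends, and a tripped line carries nothing. Kirchhoff's law therefore gives, before and after each trip,

$$y+(Y(t)\otimes I_m)\,v=d,\qquad Y(t)={\bf S}^{-1/2}{\bf B}_{\rm r}(t)\,{\bf S}^{-1/2}.\tag{1}$$

Here ${\bf B}_{\rm r}(t)$ is the Kron-reduced grounded Laplacian of the lines in service, and the smallest eigenvalue of $Y(t)$ is the gSCR. AC systems have $m=2$, but our results hold for every $m$.

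Removing a line decreases the Laplacian in the semidefinite order, and Kron reduction preserves this order. We therefore define a **cascade of strength** $g>0$ as any real symmetric, right-continuous, piecewise constant $Y(t)$ with finitely many jumps such that

$$Y(t)\succeq Y(t')\succeq gI\qquad\text{for }0\le t\le t'.$$

The number, size and spacing of the jumps are unrestricted. Diagonalizing the jumps and the final value gives a finite sum

$$Y(t)=gI+\sum_r\kappa_r\,\mathbf 1_{\{t<T_r\}}\,n_rn_r^\top,\qquad\kappa_r>0,\quad\|n_r\|=1,\quad T_r\in(0,\infty].\tag{2}$$

Each term is one branch connected through an ideal multi-winding transformer. A cascade obtained by removing ordinary lines, with parallel circuits allowed, is a **line cascade**. Like the decentralized theorem of Huang et al. (2025), the general definition uses positive definiteness and not the Laplacian sign pattern.

Each converter has one of $K$ types. A converter $i$ of type $k$ obeys

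$$\begin{bmatrix}y_i\\ z_i\end{bmatrix}=\begin{bmatrix}A_k(s)&B_k(s)\\ C_k(s)&D_k(s)\end{bmatrix}\begin{bmatrix}v_i\\ u_i\end{bmatrix},\tag{3}$$

with all blocks in $\mathcal{RH}_\infty$. The signal $u_i$ is a supplementary control input, and $z_i$ is a performance output. We assume that $z_i$ contains $\rho v_i$ (possibly rotated) and $\rho u_i$ among its components, for some $\rho>0$. The linearization (3) is held fixed during the cascade. A **fleet** is a choice of $N$ and of a type for each converter.

We compare two classes of controllers.

- **Local controllers** have the form $u_i=Q_kv_i$ with $Q_k\in\mathcal{RH}_\infty$. They produce the admittances $G_k=A_k+B_kQ_k$.
- A **causal policy** assigns to each fleet, cascade and $d\in L_2$ a locally square integrable solution $(v,u)$ of (1) and (3). The only requirement is that its restriction to $[0,t)$ depends on $(Y,d)$ only through their restriction to $[0,t)$.

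The second class includes every well-posed deterministic feedback law, whether centralized, nonlinear, adaptive or scheduled on $Y(t)$. The **worst-case gain** is the supremum of $\|z\|/\|d\|$ over all fleets, all cascades of strength $g$ and all $d\neq0$. It is infinite if some loop is ill-posed.

## 4. Exact Decentralized Conditions

We first give a convex condition and prove that it is sufficient. We then construct the cascades that make it necessary, and finally treat line networks and DW shells.

### 4.1 Causal Multiplier Condition

For $M\in\mathcal{RH}_\infty^{m\times m}$ and $U_k\in\mathcal{RH}_\infty$ of compatible size, define on the imaginary axis

$$\Phi_k=\operatorname{He}\big[(A_k+gI)M+B_kU_k\big]-(C_kM+D_kU_k)^*(C_kM+D_kU_k)-\gamma^{-2}I.$$

The proposed condition is

$$\operatorname{He}M(j\omega)\succ0,\qquad\Phi_k(j\omega)\succ0\qquad\text{for all }k\text{ and all }\omega\in\bar{\mathbb R}.\tag{4}$$

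Each $\Phi_k$ is concave in $(M,U_k,\gamma^{-2})$, so (4) is convex. The types are coupled only through $M$.

**Lemma 4.1 (Passivity of Trips).** *Let $M$ be SPR, let $Y$ be a cascade of strength $g$, and let $v_i=M\xi_i$ with $\xi\in L_2$. Then $\langle\xi,((Y-gI)\otimes I_m)v\rangle\ge0$.*

**Proof.** Put $x_r=\sum_in_{r,i}\xi_i$. By (2), the inner product equals $\sum_r\kappa_r\int_0^{T_r}x_r^\top(Mx_r)\,dt$, which is nonnegative by property b). ∎

**Lemma 4.2 (Sufficiency).** *If (4) holds, the local controllers $Q_k=U_kM^{-1}$ have worst-case gain at most $\gamma$. Moreover, for fixed stable realizations of the $G_k$ there are $c,\sigma>0$ such that the state satisfies $\|x(t)\|\le ce^{-\sigma t}\|x(0)\|$ when $d=0$, for every fleet and every cascade of strength $g$.*

**Proof.** Let $G$ be the block-diagonal admittance of the fleet. For constant $Y\succeq gI$, the matrix

$$(G+Y\otimes I)(I\otimes M)=(G+gI)(I\otimes M)+(Y-gI)\otimes M$$

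is SPR. By property a), every such frozen loop is well-posed and stable. A cascade has finitely many jumps, so $d\in L_2$ produces signals in $L_2$.

Set $\xi_i=M^{-1}v_i$, so that $u_i=U_k\xi_i$. Parseval's identity, (4), Lemma 4.1 and (1) give

$$\|z\|^2+\gamma^{-2}\|\xi\|^2\le2\langle\xi,y+gv\rangle\le2\langle\xi,d\rangle\le\gamma^{-2}\|\xi\|^2+\gamma^2\|d\|^2.$$

This proves the gain bound.

For small $\sigma>0$, all transfer functions remain stable and (4) remains true when $s$ is replaced by $s-\sigma$. The gain bound thus also holds for the signals multiplied by $e^{\sigma t}$. An initial state acts in (1) as a disturbance equal to minus the free response of the converters. After reducing $\sigma$ below their decay rates, we obtain $\|e^{\sigma t}v\|\le c'\|x(0)\|$, with $c'$ independent of the fleet and the cascade. Variation of constants and the Cauchy-Schwarz inequality give the state bound. ∎

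### 4.2 Construction of Worst-Case Cascades

We will obtain the converters of a worst-case fleet as basis vectors of a Hilbert space. Let $X_0,\dots,X_K$ be finite positive semidefinite $m\times m$ matrix measures on $\bar{\mathbb R}$. Let $\mathcal E_k$ be the space of square integrable complex $1\times m$ row functions, regarded as a real Hilbert space with

$$\langle f,f'\rangle=\operatorname{Re}\int f'\,dX_k\,f^*.$$

Put $\mathcal E=\mathcal E_1\oplus\dots\oplus\mathcal E_K$. Let $\mathcal P\subset\mathcal E$ be the direct sum of the closures of $\mathcal R^{1\times m}$ in these spaces, and let $E$ be the orthogonal projection onto $\mathcal P$.

A family $f=(f_k)_{k=1}^K$ of matrix functions with $m$ columns is viewed as a tuple of elements of $\mathcal E$, one per row, with zero rows added if the sizes differ. Thus $\langle f,f'\rangle=\sum_k\operatorname{Re}\int\operatorname{tr}(f_k^*f_k'\,dX_k)$. Operators on $\mathcal E$ act on tuples row by row. We write $Af=(A_kf_k)$ and $A^*f=(A_k^*f_k)$, and likewise for $B,C,D$. Finally, let $\xi=(I_m,\dots,I_m)$.

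**Lemma 4.3 (Dual Signals).** *Suppose that (4) is infeasible for some $\gamma>0$. There is $c_0$ such that, for every $\varepsilon>0$, one can find measures $X_0,\dots,X_K$ with no mass at $\infty$ and tuples $\eta,\zeta$ with rows in $\mathcal P$ satisfying $\|\xi\|=1$, $\|\zeta\|\le1/\gamma$, $\|\eta\|\le c_0$,*

$$\|E(D^*\zeta-B^*\xi)\|\le\varepsilon,\qquad\|E(C^*\zeta-A^*\xi)-\eta\|\le\varepsilon,\tag{5}$$

*and*

$$\langle\eta,M\xi\rangle=\operatorname{Re}\int\operatorname{tr}(M\,dX_0)+g\langle\xi,M\xi\rangle\qquad\text{for all }M\in\mathcal R^{m\times m}.\tag{6}$$

**Proof.** Condition (4) is also infeasible over $\mathcal R$, since averaging a solution with its coefficient-wise conjugate would give a real solution.

Consider the tuples $(W_0,\dots,W_K)$ of continuous Hermitian functions on $\bar{\mathbb R}$ such that $W_0\preceq\operatorname{He}M$ and $W_k\preceq\Phi_k$ for some $M$ and $U=(U_k)$ over $\mathcal R$. They form a convex set that misses the open cone of positive definite tuples. The Hahn-Banach and Riesz theorems give positive semidefinite measures, not all zero, with

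$$\int\operatorname{tr}(\operatorname{He}M\,dX_0)+\sum_{k=1}^K\int\operatorname{tr}(\Phi_k\,dX_k)\le0\qquad\text{for all }M,U.$$

Taking $M=I$ shows that $X_1,\dots,X_K$ are not all zero, so we may normalize $\|\xi\|=1$. The inequality then reads $2\ell(M,U)\le\|CM\xi+DU\|^2+\gamma^{-2}$, where

$$\ell(M,U)=\operatorname{Re}\int\operatorname{tr}(M\,dX_0)+\langle\xi,(A+gI)M\xi+BU\rangle.$$

Scaling $(M,U)$ by real numbers yields $|\ell(M,U)|\le\gamma^{-1}\|CM\xi+DU\|$. Hence there is $\zeta$ in the closure of the tuples $CM\xi+DU$ with

$$\|\zeta\|\le1/\gamma,\qquad\ell(M,U)=\langle\zeta,CM\xi+DU\rangle.$$

The rows of $\zeta$ lie in $\mathcal P$. Taking $M=0$ gives $E(D^*\zeta-B^*\xi)=0$. Define $\eta=E(C^*\zeta-A^*\xi)$ and $c_0=\|\eta\|$. Taking $U=0$ gives (6).

It remains to remove any mass at $\infty$. The measures have countably many atoms, so some arbitrarily small rotation of the $b$-circle leaves none there. Rotate the measures and the tuples together. This preserves $\mathcal R$, the norms and (6). It also preserves the two exact identities behind (5), provided $A,B,C,D$ are rotated as well. These four functions are uniformly continuous on the circle, so (5) holds with the original ones if the rotation is small enough. ∎

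Multiplication by $e^{j\omega t}$ now defines a strongly continuous orthogonal group $V_t$ on $\mathcal E$. Write $f(t)=V_tf$ and $E_t=V_tEV_{-t}$. For $\tau\ge0$, the function $e^{-j\omega\tau}$ is the bounded pointwise limit of $(1+j\omega\tau/n)^{-n}$. It follows that $V_{-\tau}\mathcal P\subset\mathcal P$, so the ranges of $E_t$ increase with $t$. It also follows that (6) holds for $M=e^{-s\tau}M_0$ with $M_0$ constant.

**Lemma 4.4 (Monotone Interpolation).** *Take the objects of Lemma 4.3, and let $t_l=l\delta$ with $\delta>0$. There are finite-rank symmetric operators on $\mathcal E$ such that*

$$0\preceq H_0\preceq H_1\preceq\dots\preceq g^{-1}I,\qquad H_l\,\eta(t_l)=\xi(t_l).$$

*The range of $H_l$ lies in the span of the rows of $\xi(t_0),\dots,\xi(t_l)$.*

**Proof.** Let $\Xi_l:\mathbb R^{m(l+1)}\to\mathcal E$ have as its columns the rows $\xi^a(t_p)$, for $1\le a\le m$ and $0\le p\le l$. Let $\Gamma_l^0$ be the Gram matrix in $\mathcal E_0$ of the corresponding rows of $e^{j\omega t_p}I_m$. Set

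$$\Gamma_l=\Gamma_l^0+g\,\Xi_l^\top\Xi_l,\qquad H_l=\Xi_l\Gamma_l^+\Xi_l^\top,$$

where $+$ denotes the pseudoinverse. Since $\ker\Gamma_l\subset\ker\Xi_l$,

$$\langle f,H_lf\rangle=\max_w\big(2\langle f,\Xi_lw\rangle-w^\top\Gamma_lw\big).$$

This maximum is nondecreasing in $l$, because $\Gamma_l$ is a leading block of $\Gamma_{l+1}$. It is at most $\|f\|^2/g$, because $w^\top\Gamma_lw\ge g\|\Xi_lw\|^2$.

For $p\le l$, apply (6) with $M$ equal to $e^{-s(t_l-t_p)}$ times the matrix unit at position $(a,a')$. It shows that $\langle\eta^a(t_l),\xi^{a'}(t_p)\rangle$ is the entry of $\Gamma_l$ with indices $(l,a)$ and $(p,a')$. Thus $\Xi_l^\top\eta^a(t_l)=\Gamma_lw$, where $w$ is the coordinate vector with index $(l,a)$. Therefore $H_l\eta^a(t_l)=\Xi_l\Gamma_l^+\Gamma_lw=\Xi_lw=\xi^a(t_l)$. ∎

**Lemma 4.5 (Necessity).** *Suppose that (4) is infeasible at $\gamma$, and let $0<\gamma'<\gamma$. There are a fleet and finitely many pairs $(Y,d)$, each $Y$ a cascade of strength $g$, such that every causal policy has $\|z\|>\gamma'\|d\|$ for at least one pair.*

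**Proof.** Apply Lemmas 4.3 and 4.4 with parameters $\varepsilon\in(0,1)$ and $\delta$, and let $T=L\delta$ for an integer $L$. These parameters are chosen below.

*Step 1: the fleet.* Let $\Delta_0=E_0$ and $\Delta_p=E_{t_p}-E_{t_{p-1}}$ for $1\le p<L$. The subspaces $\Delta_p\mathcal E_k$ are mutually orthogonal. Project all rows of $\xi(t_l),\eta(t_l),\zeta(t_l)$ with $l<L$ onto $\Delta_p\mathcal E_k$, and choose an orthonormal basis of the span of these projections. Each basis vector is declared to be a converter of type $k$ and *stage* $p$.

This identifies $\mathbb R^N$ with a subspace of $\mathcal E$ that contains all those rows. The tuples $\xi(t_l),\eta(t_l),\zeta(t_l)$ and the operator $H_l$ are supported on the stages $p\le l$.

*Step 2: the scenarios.* For $f\in\{\xi,\eta,\zeta\}$, let $\bar f(t)=f(t_l)$ on $[t_l,t_{l+1})$ for $l<L$, and let $\bar f=0$ after $T$. On the same intervals, put

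$$Y(t)^{-1}=(1-\varepsilon)H_l+\varepsilon g^{-1}I,$$

and keep $Y$ constant afterwards. By Lemma 4.4, $Y$ is a cascade of strength $g$. Let $d=\bar\xi$, so that $\|d\|^2=T$.

For each of the $2^L$ choices of one sign per stage, let $\Sigma$ be the corresponding diagonal sign matrix. The scenarios are the pairs $(\Sigma Y\Sigma,\Sigma d)$. On $[0,t_{l+1})$, a scenario depends only on the signs of the stages $p\le l$.

*Step 3: averaging.* Suppose that a causal policy achieves $\|z\|\le\gamma'\sqrt T$ in every scenario. Multiply each response by its $\Sigma$ and average over the scenarios. Since (1) and (3) are linear and $\Sigma$ commutes with (3), the average $(v,u,y,z)$ solves the system for $(Y,d)$. Moreover,

$$\|z\|\le\gamma'\sqrt T,\qquad\|v\|,\ \|u\|,\ \|y\|=O(\sqrt T).$$

Here and below, the implied constants depend only on the models (3), $g$, $\gamma$ and $c_0$.

By causality, the response on $[0,t_{l+1})$ is independent of the sign of any stage $p>l$. The averages $v$ and $u$ therefore vanish on these stages during that time. Consequently,

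$$E_tv(t)=v(t),\qquad E_tu(t)=u(t)\qquad\text{for almost all }t\in[0,T].\tag{7}$$

*Step 4: an identity that no policy can change.* Let $P$ be one of $A,B,C,D$, with feedthrough $P(\infty)$ and impulse response $h_P$. Its adjoint in the time domain acts, type by type, as

$$(P^*\bar f)(t)=P(\infty)^\top\bar f(t)+\int_0^\infty h_P(\tau)^\top\bar f(t+\tau)\,d\tau.$$

Applied to $f(t)=V_tf$ instead of $\bar f$, the same formula gives $V_tP^*f$. Since $h_P$ decays at some exponential rate $\nu>0$, for $t\in[0,T]$ we have

$$\|(P^*\bar f)(t)-V_tP^*f\|=O\Big(\sup_{0\le\tau\le\delta}\|V_\tau f-f\|+e^{-\nu(T-t)}\Big).$$

Choose $\delta$ so that this supremum is at most $\varepsilon$ for $f=\xi,\eta,\zeta$. Then choose $L$ so that $T\ge\varepsilon^{-2}$. These errors, and also $\bar\eta(t)-\eta(t)$, now have norm $O(\varepsilon\sqrt T)$ on $[0,T]$. By (3), (7) and (5),

$$\begin{aligned}\langle\bar\zeta,z\rangle-\langle\bar\xi,y\rangle&=\langle C^*\bar\zeta-A^*\bar\xi,v\rangle+\langle D^*\bar\zeta-B^*\bar\xi,u\rangle\\&=\int_0^T\Big(\langle V_tE(C^*\zeta-A^*\xi),v(t)\rangle+\langle V_tE(D^*\zeta-B^*\xi),u(t)\rangle\Big)dt+O(\varepsilon T)\\&=\langle\bar\eta,v\rangle+O(\varepsilon T).\end{aligned}$$

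Equation (1) gives $v=Y^{-1}(d-y)$, and Lemma 4.4 gives $Y^{-1}\bar\eta=\bar\xi+\varepsilon(\bar\eta/g-\bar\xi)$. Hence $\langle\bar\eta,v\rangle=\langle\bar\xi,d-y\rangle+O(\varepsilon T)$. The terms in $y$ cancel, leaving

$$\langle\bar\zeta,z\rangle=T+O(\varepsilon T).$$

The left side is at most $(\gamma'/\gamma)T$. This is a contradiction for a sufficiently small $\varepsilon$, whose choice does not depend on the policy. ∎

### 4.3 Exact Certificate and Optimal Synthesis

Let $\gamma^\star$ be the infimum of all $\gamma$ for which (4) is feasible, with $\inf\varnothing=\infty$.

**Theorem 4.6 (Exact Certificate and Optimal Synthesis).** *Consider the model of Section 3, over all fleets and all cascades of strength $g$.*

1. *The infimum of the worst-case gain over local controllers equals $\gamma^\star$. The infimum over all causal policies also equals $\gamma^\star$.*
2. *This value is finite if and only if there are an SPR matrix $M$ and $U_k\in\mathcal{RH}_\infty$ such that every $(A_k+gI)M+B_kU_k$ is SPR.*
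3. *For converters with given admittances $G_k$ and no further input $u$, the worst-case gain equals $\gamma^\star$. It is finite if and only if one SPR matrix $M$ makes every $(G_k+gI)M$ SPR.*

**Proof.** Well-posed local controllers define causal policies, so Lemma 4.2 bounds both infima from above by $\gamma^\star$. Lemma 4.5, applied to all $\gamma'<\gamma<\gamma^\star$, bounds both from below.

Condition (4) implies the condition in item 2. Conversely, multiplying a solution of the latter by a small positive number gives (4) for large $\gamma$. Item 3 is the case in which $u$ has dimension zero. ∎

Thus $M$ can serve as a grid code, and the set of codes that a given vendor can meet is convex. Communication, adaptation and real-time knowledge of the network cannot improve the optimal guarantee.

To compute $\gamma^\star$, restrict $M$ and $U_k$ to polynomials in $b$ of a fixed degree. A Schur complement and the Kalman-Yakubovich-Popov lemma turn (4) into a semidefinite program whose size is independent of $N$. Polynomials in $b$ are dense in $\mathcal{RH}_\infty$ and (4) is strict, so the optimal values converge to $\gamma^\star$ as the degree grows. By comparison, design for fixed networks alone leads to spectral interpolation problems even for identical converters (cf. Bercovici et al., 1991), and we know no convex formulation of those.

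For $m=2$, unknown steady-state angles are also covered. Let $J$ be the rotation by $\pi/2$. A multiplier $M$ is feasible for a type rotated by $O=e^{J\theta}$ exactly when $O^\top MO$ is feasible for the unrotated type. If $M$ is feasible at the angles $0$ and $\pi/2$, convexity makes $(M+J^\top MJ)/2$ feasible at angle $0$. This matrix commutes with every $O$, so it is feasible at all angles. It therefore suffices to list each type at these two angles.

### 4.4 Exactness on Line Networks

The matrices of Lemma 4.5 need not be Laplacians. For identical converters, they can be simulated by larger networks of ordinary lines. The construction is a finite analogue of the Ornstein-Uhlenbeck generator, which acts on linear functions as a prescribed positive semidefinite matrix.

**Theorem 4.7 (Line Trips Suffice).** *Let $K=1$, so that all converters have the same model in the common frame, and fix a local controller. Its worst-case gain over all cascades of strength $g$ equals its worst-case gain over the line cascades whose gSCR is exactly $g$ at all times. Hence $\gamma^\star$ is also the optimum for local controllers on line cascades.*

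**Proof.** Suppose that the gain over these line cascades is $\gamma<\infty$. Every $\lambda\ge g$ is an eigenvalue of a two-bus line network with gSCR equal to $g$. Thus $\lambda I+G_1(\infty)$ is nonsingular for all $\lambda\ge g$, and every cascade of strength $g$ is well-posed.

Take a cascade (2), assuming $N\ge2$ without loss of generality. Let $\mu$ be the uniform probability measure on the unit sphere of $\mathbb R^N$. Let $R_r$ denote both the reflection $x\mapsto x-2n_rn_r^\top x$ and its action on $L_2(\mu)$ by composition. Define

$$\mathcal Y(t)=gI+\tfrac12\sum_r\kappa_r\mathbf 1_{\{t<T_r\}}(I-R_r),\qquad(Ww)(x)=\sqrt N\,w^\top x.$$

Then $W:\mathbb R^N\to L_2(\mu)$ is an isometry, and $\mathcal Y(t)W=WY(t)$.

Partition the sphere into finitely many cells $\Omega_i$ of positive measure and small diameter. Let $\Pi$ be the orthogonal projection onto the functions that are constant on each cell. In the basis of normalized indicator functions, $Y'(t)=\Pi\mathcal Y(t)\Pi$ is the matrix (1) of the following network.

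- Bus $i$ has capacity $\mu(\Omega_i)$ and a permanent line of susceptance $g\mu(\Omega_i)$ to the infinite bus.
- For each $r$, buses $i\ne i'$ are joined by a line of susceptance $\tfrac12\kappa_r\mu(\Omega_i\cap R_r\Omega_{i'})$, which trips at $T_r$.

Since $Y'(t)\succeq gI$ and constant functions are eigenvectors with eigenvalue $g$, its gSCR is always $g$.

Put $W'=\Pi W$. As the cell diameters tend to zero, $W'\to W$, and $Y'W'-W'Y=\Pi\mathcal Y(\Pi-I)W\to0$ uniformly in $t$.

Let $(v,z)$ be the response of the original system to $d$ on $[0,T]$. Identical converters commute with $W'$. Hence $(W'v,W'z)$ is the response of the line cascade to $W'd+(Y'W'-W'Y)v$. Applying its gain bound and refining the partition gives $\|z\|_{[0,T]}\le\gamma\|d\|$. Let $T\to\infty$. ∎

### 4.5 Geometric Certificates Under Cascades

Let $Y_0\succ0$ be a reference network with smallest eigenvalue $g$ and largest eigenvalue $\bar g$. For given stable admittances $G_k$, let $\mathcal S(\omega)$ be the convex hull of the shells $DW(G_k(j\omega))$. Huang et al. (2025, proof of Theorem 4.7) show that each of their decentralized gain, phase and $x$-$z$ graph conditions implies, at the frequency where it holds,

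$$\mathcal S(\omega)\cap DW(-\tau^{-1}Y_0)=\varnothing\qquad\text{for all }\tau\in(0,1].\tag{8}$$

**Theorem 4.8 (DW Shell Separation Survives Cascades).** *Suppose that (8) holds for all $\omega\in[0,\infty]$. Then the gain from $d$ to $v$ is bounded and the state decays exponentially, uniformly over all fleets of these types and all cascades with $gI\preceq Y(t)\preceq\bar gI$.*

**Proof.** By conjugation, (8) holds on $\bar{\mathbb R}$. For $h\ge\bar g$, consider the compact set

$$\mathcal K_h=\{(c,q):c\in\mathbb R,\ c^2\le q\le-(g+h)c-gh\}.$$

If $(c,q)\in\mathcal K_{\bar g}$, then $\tau^2q+(g+\bar g)\tau c+g\bar g$ vanishes for some $\tau\in(0,1]$. The point $(\tau c,\tau^2q)$ then lies on the chord from $(-g,g^2)$ to $(-\bar g,\bar g^2)$, which belongs to $DW(-Y_0)$. By (8), every $\mathcal S(\omega)$ therefore misses $\mathcal K_{\bar g}$. By compactness, they all miss $\mathcal K_h$ for some $h>\bar g$.

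Condition (8) also shows that $\lambda I+G_k(j\omega)$ is nonsingular for all $\lambda\ge h$. Letting $\lambda\to\infty$ and using the argument principle gives $(G_k+hI)^{-1}\in\mathcal{RH}_\infty$. Define $P_k=(G_k+gI)(G_k+hI)^{-1}$.

For a unit vector $x$ with shell point $(c,q)$, and $w=(G_k+hI)x$, we have

$$w^*P_kw=q+g\bar c+hc+gh.$$

On the set $q\ge|c|^2$, this affine function takes values in $(-\infty,0]$ only on $\mathcal K_h$. The image of $\mathcal S(\omega)$ is therefore a compact convex set that misses this ray. Separating the two gives $\alpha\in(-\pi/2,\pi/2)$ with $\operatorname{He}(e^{j\alpha}P_k(j\omega))\succ0$ for all $k$.

The admissible angles form an open interval, and each remains admissible at nearby frequencies. A partition of unity gives a continuous admissible $\alpha(\omega)$ on $\bar{\mathbb R}$. Since $-\alpha(-\omega)$ is also admissible, we may take $\alpha$ odd. Approximate it uniformly by a sine polynomial on the $b$-circle, that is, by $\operatorname{Im}p(b)$ for a real polynomial $p$. A sufficiently long Taylor polynomial $M$ of $\exp p(b)$ is then a scalar SPR function for which every $P_kM$ is SPR.

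Finally, put $v'=v+y/h$. The loop becomes $y_i=G_k'v_i'$ and $y+Y'v'=(I-Y/h)^{-1}d$, where

$$G_k'=hG_k(G_k+hI)^{-1},\qquad Y'=(Y^{-1}-h^{-1}I)^{-1}.$$

Here $Y'$ is a cascade of strength $g'=gh/(h-g)$, and $G_k'+g'I=\frac{h^2}{h-g}P_k$. A small multiple of $MI_m$ thus satisfies (4) for the transformed loop, with $z=v'$ and large $\gamma$. The transformation keeps the states and leaves each converter stable. Lemma 4.2, the bound $\|(I-Y/h)^{-1}\|\le h/(h-\bar g)$ and $v=v'-y/h$ complete the proof. ∎

The geometric certificate therefore needs no dwell time between trips, even when it uses different conditions at different frequencies. The reason is that a scalar phase can always be approximated by the phase of a causal multiplier. The next section shows that matrix multipliers behave differently.

## 5. Applications of the Exact Conditions

We give two analytical case studies. The first concerns the limits of fixed-network analysis, and the second computes the weakest grid that any controller can tolerate.

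### 5.1 Case Study of Identical Converters

Consider the admittance

$$G(s)=5g\,Z\!\left(\frac{3-s}{1+s}\right),\qquad Z(\beta)=\begin{bmatrix}-\beta&1\\-\beta^2&\beta\end{bmatrix},\tag{9}$$

in a minimal realization. Since $G^2=0$, every fixed network $Y\succeq gI$ satisfies

$$(Y\otimes I+I\otimes G)^{-1}=Y^{-1}\otimes I-Y^{-2}\otimes G.\tag{10}$$

Also $\det(I+Y^{-1}\otimes G)=1$. Thus all closed-loop poles lie at $-1$, and the gain is bounded independently of $N$ and $Y$. By Lyapunov's theorem, each frequency even admits a matrix $M(\omega)\succ0$ with $\operatorname{He}[(G(j\omega)+gI)M(\omega)]\succ0$.

**Proposition 5.1 (Exponential Growth Under Line Trips).** *For every $\alpha<1$ and $c>0$, there is a line cascade of converters (9), with gSCR equal to $g$ throughout, in which some free response satisfies $\|x(t)\|>ce^{\alpha t}\|x(0)\|$ at some time $t$.*

**Proof.** Multiplying all signals by $e^{-t}$ replaces $G(s)$ by $\tilde G(s)=G(s+1)=5gZ(\beta)$. Here $\beta=(2-s)/(2+s)$ maps the right half-plane onto the unit disc. On $|\beta|=1$, let

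$$X=\begin{bmatrix}3+\beta+\bar\beta&-2-3\bar\beta\\-2-3\beta&5\end{bmatrix},\qquad X_0=\begin{bmatrix}2-\beta-\bar\beta&2-2\bar\beta\\2-2\beta&5\end{bmatrix}.$$

Both matrices have determinant $|1-\beta|^2$ and are positive semidefinite. Direct multiplication gives

$$X(5Z+I)+X_0=5\begin{bmatrix}\beta^2&-\beta\\\beta-2\beta^2&2\beta\end{bmatrix}.$$

The right side is analytic and vanishes at $\beta=0$. For every $M\in\mathcal{RH}_\infty^{2\times2}$, the mean over the circle of

$$\operatorname{tr}[(\tilde G+gI)MX]+g\operatorname{tr}[MX_0]$$

is therefore zero. Its real part would be positive if $M$ and $(\tilde G+gI)M$ were both SPR. By Theorems 4.6 and 4.7 with $z=v$, the gain of the shifted system is unbounded over line cascades with gSCR equal to $g$.

By (10) at $s=\infty$, the closed-loop state-space matrices are uniformly bounded. If the proposition failed, all state transition matrices would be bounded by $ce^{\alpha(t-t')}$, because the tail of a line cascade is again a line cascade. The shifted system would then have a uniformly bounded gain, a contradiction. ∎

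Since the state-space matrices are uniformly bounded, the time $t$ tends to infinity with $c$. Exponential growth can therefore last arbitrarily long, although neither the gSCR nor any closed-loop eigenvalue changes during the cascade.

### 5.2 Case Study of Delayed Actuators

Let $B_k=b^nI_m$, an all-pass model of an actuator delay.

**Proposition 5.2 (Weakest Admissible Grid).** *In this case, some causal policy has finite worst-case gain over all cascades of strength $g$ if and only if there is a real block lower triangular Toeplitz matrix $\mathcal T$ with*

$$\operatorname{He}\mathcal T\succ0,\qquad\operatorname{He}\big[(\mathcal T_n(A_k)+gI)\,\mathcal T\big]\succ0\quad\text{for all }k.\tag{11}$$

**Proof.** As $U_k$ varies, $(A_k+gI)M+b^nU_k$ runs through all elements of $\mathcal{RH}_\infty^{m\times m}$ that share their first $n$ Taylor coefficients with $(A_k+gI)M$. The map $\mathcal T_n$ is multiplicative. Now combine property c) with item 2 of Theorem 4.6. ∎

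For example, take $m=1$, $n=2$ and $A_k=a_kb$ with real $a_k$. Normalize the diagonal of $\mathcal T$ to $1$ and call its subdiagonal entry $w$. Then (11) reads $|w|<2$ and $|w+a_k/g|<2$ for all $k$. Imposing $M=1$ amounts to $w=0$, while the smallest achievable $\|G_k\|_\infty$ is $|a_k|$. The resulting limits are as follows.

| Design requirement | Achievable exactly when |
|---|---|
| Small gain, $\lVert G_k\rVert_\infty<g$ | $g>\max_k\lvert a_k\rvert$ |
| Shifted passivity, $G_k+g$ SPR | $g>\frac12\max_k\lvert a_k\rvert$ |
| Finite worst-case gain, by any causal policy | $g>\frac14\big(\max\{0,a_1,\dots,a_K\}-\min\{0,a_1,\dots,a_K\}\big)$ |

For a single type, the joint design tolerates a grid four times weaker than a small-gain design does. For two types with $a_1=-a_2$, shifted passivity is already optimal among all causal policies.

## 6. Conclusions

For the linear multi-converter model with identical R/X ratios, a causal positive-real matrix multiplier characterizes exactly the worst-case gain over all fleets and all decreasing positive definite networks of given strength. The multiplier and the local controllers follow from one convex program, whose value no causal controller can improve. The geometric DW shell certificate yields such a multiplier after a loop transformation, and so remains valid under cascades within its spectral interval.

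The guarantees apply in particular to ordinary line trips. Necessity on line networks alone was proved for one converter type with local controllers. For several types, or for centralized policies, the lower bound uses general positive definite matrices. The worst-case networks may also be large and stiff, with closely spaced trips. Changes of operating point, line reclosing, heterogeneous R/X ratios and general bounds on the controller order are not treated here.
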